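# On the Size of Coresets for $k$-Clustering under All Doubling Losses in Metric and Euclidean Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted subset of a set $P$ of $n$ points is a *universal $(k,\varepsilon)$-coreset* if it preserves the cost $\sum_{p\in P}f(\operatorname{dist}(C,p))$ within a factor of $1\pm\varepsilon$, for every set $C$ of at most $k$ centers and every nondecreasing $f$ with $f(0)=0$ and $f(2x)\le 4f(x)$. Let $n$ be large, $6\le k\le n^{1/100}$, and $n^{-1/100}\le\varepsilon\le10^{-3}$. We show that the worst-case size of a universal coreset is $\Theta(k^2\varepsilon^{-2}\log^2 n/\log k)$ in general metric spaces. In $\mathbb R^d$ it is $\Theta(dk^2\varepsilon^{-2}\log n)$, if in addition $8\le d\le n^{1/100}$ and $\varepsilon^{-2}\le dk$. These are nearly the sizes that Chen obtained for $k$-median and $k$-means, although much smaller coresets are now known for either objective alone. In the metric case we also determine the size needed for the losses that further satisfy $f(ax)\le a^zf(x)$ for all $a\ge1$, where $z\ge2$. It is $\Theta(kK\varepsilon^{-2}\log^2n/\log K)$, where $K=\min(k,z^2)$.

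**Key words.** $k$-median clustering, $k$-means clustering, coreset, lower bounds, random sampling, discrepancy

**AMS subject classifications.** 68Q17, 68W25, 62D05

## 1. Introduction.

In center-based clustering, one chooses $k$ centers and charges each data point a *loss* $f(x)$, where $x$ is its distance to the nearest center. The loss $x$ gives *$k$-median clustering* and the loss $x^2$ gives *$k$-means clustering*. Other losses discount outliers, or add a penalty for points beyond a service radius. A coreset is a small weighted subset that can stand in for the data whichever centers are chosen. We ask how large it must be if the loss, too, is chosen after the data have been discarded.

For general metric spaces, Chen [6] constructed coresets of size $O(k^2\varepsilon^{-2}\log^2n)$ for $k$-median and for $k$-means. He splits the input into $O(k\log n)$ rings and samples $O(k\varepsilon^{-2}\log n)$ points uniformly from each. It is now known that $O(k\varepsilon^{-2}\log n)$ points suffice for either objective [12, 10, 20], and that this is optimal [8]. Braverman et al. [2] obtained nearly the same size for a fixed M-estimator.

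For $\mathbb R^d$, Chen's coresets have size $dk^2\varepsilon^{-2}\log n$, up to factors logarithmic in $d$, $k$, $1/\varepsilon$, and $\log n$. He asked whether the dependence on $n$ and on $d$ can be removed. For $k$-median and $k$-means both can be. The optimal sizes are subquadratic in $k$, and are known up to logarithmic factors [9, 16, 15].

Less is known about coresets that serve many objectives at once. The closest work is by Bachem, Lucic, and Lattanzi [1]. Their *one-shot* coresets handle all powers $x^p$ with $p$ in a bounded interval, and have size $O(k^2\varepsilon^{-2}\log^2n)$ in general metric spaces. For the different family of ordered weighted objectives, Braverman et al. [3] showed that simultaneous coresets need $\Omega(\log n)$ points.

Our starting point is Chen's analysis of metric $k$-means [6, section 5.1]. The only facts it needs about the function $x^2$ are that it is monotone and that doubling $x$ multiplies it by at most 4. We call a coreset *universal* if it works for all losses with these two properties. Chen's rings are drawn around a solution for one objective, and we do not claim that his sample is universal. His plan of partitioning and then sampling uniformly does give universal coresets with a different partition. We show that, for this guarantee, his bounds can hardly be improved.

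**Our results.** Coresets are weighted subsets of the input, as in [6]. The lower bounds allow arbitrary real weights and assume that

$$n\text{ is sufficiently large},\qquad 6\le k\le n^{1/100},\qquad n^{-1/100}\le\varepsilon\le10^{-3}.\tag{1}$$

Under (1), we determine the following worst-case sizes up to absolute constant factors.

(i) In general metric spaces, universal coresets have size $\Theta(k^2\varepsilon^{-2}\log^2n/\log k)$. So Chen's size can be lowered by a factor of order $\log k$, and by no more.

(ii) In $\mathbb R^d$, with $8\le d\le n^{1/100}$ and $\varepsilon^{-2}\le dk$, universal coresets have size $\Theta(dk^2\varepsilon^{-2}\log n)$. For these coresets, both of Chen's questions have negative answers.

(iii) In general metric spaces, restrict the losses to those with $f(ax)\le a^zf(x)$ for all $a\ge1$, where $z\ge2$. The size is then $\Theta(kK\varepsilon^{-2}\log^2n/\log K)$, where $K=\min(k,z^2)$.

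The case $z=2$ of (iii) gives a single coreset of size $O(k\varepsilon^{-2}\log^2n)$ for $k$-median, $k$-means, and all Huber, Cauchy, and Tukey losses. The case $z=\sqrt k$ shows that continuous losses already force the size in (i). The lower bound in (i) exceeds the one inherited from [8] by a factor of order $k\log n/\log k$. It does not apply to $k$-median or $k$-means alone.

The hard inputs for (i) and (ii) have about $\log n/\log k$ levels, each with about $k$ tight sites. A suitable loss and a constant fraction of the centers make any one site responsible for a constant fraction of the cost. The remaining centers then test that site alone, and force the coreset to keep $\Omega(V/\varepsilon^2)$ of its points. Here $V$ is the VC-dimension of unions of $k$ balls, which is of order $k\log n$ in our metric and $dk\log k$ in $\mathbb R^d$. In the Euclidean case the two factors $\log k$ cancel.

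Several ingredients have precedents. Candidate centers that encode subsets of the input are used in [8], and queries that spend many centers on a small part of the input are used in [16, 15]. Geometrically separated scales underlie the lower bound in [3]. The partition in our upper bounds is a form of the successive peeling of Mettu and Plaxton [19]. Giving the parts unequal sample sizes and analyzing them jointly, as in section 5.3, is also done in [20].

Section 2 contains the definitions. Sections 3 and 4 prove the metric and Euclidean lower bounds. Section 5 constructs coresets that match them, and section 6 lists open questions.

## 2. Problem definition.

Let $P$ be a finite set of points in a metric space. A *center set* is a nonempty set $C$ of at most $k$ points. In the metric case we require $C\subseteq P$, and in the Euclidean case we allow any $C\subseteq\mathbb R^d$. We write $\operatorname{dist}(C,p)=\min_{c\in C}\operatorname{dist}(c,p)$ and $[m]=\{1,\dots,m\}$. The symbol $\log$ denotes the logarithm to base 2.

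**Definition 2.1** (loss). *A* loss *is a nondecreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$ and $f(2x)\le4f(x)$ for all $x$. Let $\mathcal F_\infty$ be the family of all losses. For $2\le z<\infty$, let $\mathcal F_z$ consist of the losses of* steepness *at most $z$, that is, those with $f(ax)\le a^zf(x)$ for all $a\ge1$ and $x\geq 0$.*

Bounded steepness is the log-log Lipschitz condition of Feldman and Schulman [13]. Every loss satisfies

$$f(x+y)\le4\big(f(x)+f(y)\big)\qquad\text{and}\qquad f(ax)\le4a^2f(x)\quad\text{for }a\ge1.\tag{2}$$

A weighted subset $S\subseteq P$ is given by a function $\mathbf w:P\to\mathbb R$ that vanishes outside $S$. Its *size* is $|S|$. Let $\mathbf w(R)=\sum_{p\in R}\mathbf w(p)$, and let

$$\operatorname{cost}_f(C,P)=\sum_{p\in P}f(\operatorname{dist}(C,p)),\qquad \operatorname{cost}_f(C,S)=\sum_{p\in S}\mathbf w(p)f(\operatorname{dist}(C,p)).$$

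**Definition 2.2** (coreset). *A weighted subset $S$ is a* $(k,\varepsilon)$-coreset of $P$ for a family $\mathcal F$ *if*
$$|\operatorname{cost}_f(C,S)-\operatorname{cost}_f(C,P)|\le\varepsilon\operatorname{cost}_f(C,P)$$
*for all $f\in\mathcal F$ and all center sets $C$. It is* universal *if this holds for $\mathcal F=\mathcal F_\infty$.*

## 3. Lower bound for metric $k$-clustering.

We first describe a test that detects missing points. It will be used again in section 4.

### 3.1. Testing an array.

The next lemma is the row-and-column switching argument for matrices (see [4]), with four-wise independent signs.

**Lemma 3.1.** *Let $Y$ be a set whose size $\Delta\ge2$ is a power of two. There is a family $\mathcal Y$ of at most $2\Delta^4$ subsets of $Y$ with the following property. If $A$ is a finite set and at least half of the values of $x:A\times Y\to\mathbb R$ equal $-1$, then for some $A'\subseteq A$ and $Y'\in\mathcal Y$,*
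$$\Big|\sum_{(a,y)\in A'\times Y'}x(a,y)\Big|\ge\frac{|A|\sqrt\Delta}{14}.$$

*Proof.* Identify $Y$ with a field, and fix $\chi:Y\to\{\pm1\}$ taking both values equally often. For a uniformly random polynomial $\pi$ of degree at most 3, the signs $u_y=\chi(\pi(y))$ are unbiased and four-wise independent. Let $\mathcal Y$ consist of all the sets $\{y:u_y=1\}$ that arise, together with their complements.

Let $x_a$ be row $a$ of $x$, and let $X_a=\sum_yu_yx(a,y)$. Then $\mathbf E X_a^2=\|x_a\|_2^2$ and $\mathbf E X_a^4\le3\|x_a\|_2^4$, so Hölder's inequality gives $\mathbf E|X_a|\ge\|x_a\|_2/\sqrt3$. If the row has $m_a$ entries equal to $-1$, then $\|x_a\|_2\ge\sqrt{m_a}\ge m_a/\sqrt\Delta$. Hence some $\pi$ gives
$$\sum_a|X_a|\ge\frac{|A|\sqrt\Delta}{2\sqrt3}.$$
Split the rows by the sign of $X_a$ and the columns by $u_y$. This expresses the left side as a signed sum over four rectangles, and one of them is as required, since $8\sqrt3<14$. □

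An *array* is a set $B\subseteq P$ divided into nonempty *cells* of equal size, indexed by $A\times Y$. Let $B[A',Y']$ be the union of the cells indexed by $A'\times Y'$.

**Lemma 3.2.** *Let $S$ be a $(k,\varepsilon)$-coreset of $P$ for $\{f\}$. Let $B$ be an array with $Y$ as in Lemma 3.1 and $\Delta\le(600\varepsilon)^{-2}$, and let $\theta\ge1/2$. Suppose that for every $A'\subseteq A$ and $Y'\in\mathcal Y$ there are center sets $C,C'$ such that, with $R=B[A',Y']$,*

(i) *$\operatorname{cost}_f(C,P)-\operatorname{cost}_f(C',P)=\theta|R|$ and $\operatorname{cost}_f(C,S)-\operatorname{cost}_f(C',S)=\theta\,\mathbf w(R)$;*

(ii) *$\operatorname{cost}_f(C,P)\le10|B|$.*

*Then $S$ meets more than half of the cells of $B$.*

*Proof.* Suppose not. Let $\omega$ be the size of a cell, and let $x(a,y)=\mathbf w(B[\{a\},\{y\}])/\omega-1$. Lemma 3.1 gives a set $R=B[A',Y']$ with $\big|\mathbf w(R)-|R|\big|\ge|B|/(14\sqrt\Delta)$. By (i), the signed errors of $S$ at $C$ and at $C'$ differ by at least $|B|/(28\sqrt\Delta)>20\varepsilon|B|$. Both true costs are at most $10|B|$, so each error has absolute value at most $10\varepsilon|B|$. This is a contradiction. □

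### 3.2. The construction.

Assume (1), fix $2\le z\le\infty$, and let $K=\min(k,z^2)$. Set

$$h=\Big\lfloor\frac{k-1}2\Big\rfloor,\quad \kappa=\lfloor\min(h,z^2)\rfloor,\quad q=\Big\lfloor\frac h\kappa\Big\rfloor,\quad \delta=\frac1{\sqrt\kappa},\quad b=\Big\lfloor\frac{\log n}{10}\Big\rfloor,\quad L=\Big\lfloor\frac{\log n}{2\log\kappa}\Big\rfloor.$$

Then $2\le\kappa\le K$, $\kappa=\Theta(K)$, and $\kappa q=\Theta(k)$. For universal coresets, $q=1$. Let $\Delta$ be the largest power of two not exceeding $(600\varepsilon)^{-2}$, and take $Y$ and $\mathcal Y$ from Lemma 3.1. Let $A_0=[\kappa]\times[b]$ and $D=q\kappa b\Delta$. For $j\in[L]$, let

$$\tau_j=(5\kappa)^j\qquad\text{and}\qquad\omega_j=\lceil n^{1/4}\rceil\kappa^{L-j}.$$

#### 3.2.1. Step 1: The sites.

A *site of level $j$* consists of *clients* and *probes*. The clients form an array indexed by $A_0\times Y$, with $\omega_j$ points in each cell. Each probe has a *pattern*, which is a set of cells. The patterns are

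- $(\{t\}\times T)\times Y$, for $t\in[\kappa]$ and $T\subseteq[b]$, and
- $A_0\times(Y\setminus Y')$, for $Y'\in\mathcal Y\cup\{\emptyset\}$.

Different entries of this list count as different patterns, even if they are equal as sets. The site has $D$ probes for each pattern. In units of $\tau_j$, the distance between two distinct points of the site is

- $\delta$ between two clients, and $1$ between two probes;
- $2$ between a probe and a client in its pattern;
- $2+\delta$ between a probe and any other client.

#### 3.2.2. Step 2: The input and the losses.

The set $P$ has $\kappa q$ sites of each level $j\in[L]$. It has one more point $o$, regarded as a site of level 0. Two points in different sites, of levels $j$ and $j'$, are at distance $3\tau_{\max(j,j')}$.

We divide the sites of level $j\geq 1$ into $\kappa$ *teams* of $q$ sites. The clients of a team form an array with row set $A=[q]\times A_0$, and so with $D$ cells.

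Level $j$ is tested with the loss $f_j(x)=\varphi(x/\tau_j)$, where

$$\varphi(x)=\begin{cases}\min(x^2,1),&x\le2,\\ (x/2)^{1/\delta},&2\le x\le2+\delta,\\ (1+\delta/2)^{1/\delta},&x\ge2+\delta.\end{cases}$$

### 3.3. Proof of correctness.

**Claim 3.3.** *The set $P$ is a metric space with at most $n$ points, of which at most $n^{1/4}$ are probes. Moreover, $f_j\in\mathcal F_z$ and $3/2\le\varphi(2+\delta)\le2$.*

*Proof.* A triangle inside a site is equilateral, or has two sides in $[2,2+\delta]$ and a third equal to $\delta$ or 1, in units of $\tau_j$. In every other triangle the two longest sides are equal. The triangle inequality holds in each case.

By (1), $\Delta\le n^{0.02}$ and $D\le n^{0.03}\log n$. There are at most $n^{0.01}\log n$ sites, each with at most $\kappa2^b+2\Delta^4+1\le2n^{0.11}$ patterns. Also $\omega_j\le2n^{3/4}$. So there are at most $2n^{0.15}\log^2n$ probes and at most $2n^{0.79}\log^2n$ clients.

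We have $3/2\le(1+\delta/2)^{1/\delta}\le\sqrt e$. The function $\varphi$ is continuous and is piecewise a multiple of a power, with exponents $2$, $0$, and $\sqrt\kappa$. Its steepness is therefore at most $z$. Finally, $\varphi(2x)\le4x^2=4\varphi(x)$ for $x\le1$, and $\varphi(2x)\le2\le2\varphi(x)$ for $x\ge1$. □

**Lemma 3.4.** *A $(k,\varepsilon)$-coreset $S$ of $P$ for $\{f_j\}$ has more than $D/2$ points in every team of level $j$.*

*Proof.* Suppose that some team contains at most $D/2$ points of $S$, and let $B$ be its array of clients. In each of its sites, every pattern has a probe outside $S$. We use only such probes as centers.

Given $A'\subseteq A$ and $Y'\in\mathcal Y$, let $C$ consist of the following points:

- the point $o$, and one client from every site of level $j$ outside the team;
- for each site $i\in[q]$ of the team and each $t\in[\kappa]$, a probe with pattern $(\{t\}\times T)\times Y$, where $T=\{s\in[b]:(i,t,s)\notin A'\}$;
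- for each site of the team, a probe with pattern $A_0\times(Y\setminus Y')$.

Define $C'$ in the same way, with the same centers outside the team and with $\emptyset$ in place of $Y'$. Both sets have $1+(\kappa-1)q+(\kappa+1)q\le k$ points.

We verify condition (i) of Lemma 3.2. A point outside the team is equally far from $C$ and $C'$. A probe of the team has loss 1, unless it is a center. The two sets contain equally many probes, none of them in $S$, so the probes contribute nothing to either difference. Every client of $B$ is at distance $2\tau_j$ from $C'$. Its distance from $C$ is $(2+\delta)\tau_j$ if it lies in $B[A',Y']$, and $2\tau_j$ otherwise. Thus (i) holds with $\theta=\varphi(2+\delta)-1\ge1/2$.

For (ii), recall that $f_j\le2$. We bound the cost of $C$ in five parts.

- The clients of $B$ cost at most $2|B|$.
- All probes of $P$ together cost at most $2n^{1/4}\le2|B|$.
- The other clients of level $j$ are within distance $\delta\tau_j$ of $C$, and cost at most $\kappa|B|\delta^2=|B|$.
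- For $u\ge1$, level $j+u$ has $\kappa^{1-u}|B|$ clients. These levels together cost at most $4|B|$.
- For $u\ge1$, level $j-u$ has at most $\kappa^{1+u}|B|$ clients, at distance $3(5\kappa)^{-u}\tau_j$ from $o$. These levels together cost at most $9\kappa|B|\sum_{u\ge1}(25\kappa)^{-u}\le|B|$.

The total is at most $10|B|$. By Lemma 3.2, $S$ meets more than $D/2$ cells of $B$, a contradiction. □

There are $\kappa L=\Omega(K\log n/\log K)$ disjoint teams, and $D=\Theta(k\varepsilon^{-2}\log n)$. This proves the following.

**Theorem 3.5.** *Assume* (1), *let $2\le z\le\infty$, and let $K=\min(k,z^2)$. There is a metric space $P$ with at most $n$ points such that every $(k,\varepsilon)$-coreset of $P$ for $\mathcal F_z$ has size*
$$\Omega\Big(\frac{kK\log^2n}{\varepsilon^2\log K}\Big).$$
*In particular, universal coresets require size $\Omega(k^2\varepsilon^{-2}\log^2n/\log k)$.*

*Remark* 1. The factor $k^2$ does not come from serving many losses. For $z\ge\sqrt k$, Lemma 3.4 shows that the single continuous loss $f_1$, which depends on $k$, already requires $\Omega(k^2\varepsilon^{-2}\log n)$ points.

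## 4. Lower bound for Euclidean $k$-clustering.

In $\mathbb R^d$ we cannot prescribe arbitrary patterns. We use instead the following result of Csikós, Kupavskii, and Mustafa.

**Theorem 4.1** (see [11, Theorem 1]). *For $d'\ge4$ and $h\ge2$, there is a set $A\subseteq\mathbb R^{d'}$ of $\Theta(d'h\log h)$ points such that every subset of $A$ is the intersection of $A$ with a union of $h$ halfspaces.*

### 4.1. The construction.

Assume (1), $8\le d\le n^{1/100}$, and $\varepsilon^{-2}\le dk$. Apply Theorem 4.1 with $h=\lfloor k/3\rfloor$ and $d'=\lfloor d/2\rfloor$, so that $|A|=\Theta(dk\log k)$. Let $\Delta$ be the largest power of two not exceeding $\min\big((600\varepsilon)^{-2},|A|\big)$. Then $\Delta=\Theta(\varepsilon^{-2})$. Choose $Y\subseteq A$ of size $\Delta$, and regard $A\times Y$ as a subset of $\mathbb R^{2d'}\subseteq\mathbb R^d$.

Let $A'\subseteq A$ and $Y'\subseteq Y$. The complement of $A'\times Y'$ in $A\times Y$ is cut out by a union of $2h$ halfspaces: $h$ in the first $d'$ coordinates for $A\setminus A'$, and $h$ in the next $d'$ coordinates for $Y\setminus Y'$. Fix such a collection $\mathcal H(A',Y')$ for every pair. After a small translation, no bounding hyperplane meets $A\times Y$.

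We now replace the halfspaces by balls of radius 2. For $H=\{x:\langle u,x\rangle>\beta\}$ with $\|u\|=1$, and for $\eta>0$, let $c_H=(2+\eta\beta)u$. Then
$$\|\eta x-c_H\|^2=4+4\eta\big(\beta-\langle u,x\rangle\big)+O(\eta^2)\qquad\text{as }\eta\to0.$$
Only finitely many halfspaces are involved. We can therefore fix $\eta$ so that, for all of them, $3/2\le\|c_H\|\le3$, and every point $p=\eta x$ with $x\in A\times Y$ satisfies

$$\|p\|<1/k,\qquad\|p-c_H\|<2\ \text{ if }x\in H,\qquad\|p-c_H\|>2\ \text{ if }x\notin H.\tag{3}$$

Let $L=\lfloor\log n/(2\log k)\rfloor$ and $\tau_j=k^{4j}$. For $i\in[h]$ and $j\in[L]$, we build an array $B_{i,j}$ as follows. Replace each point $\eta x$ by a cell of $k^{L-j}$ distinct points $p$, close enough to $\eta x$ that (3) still holds. Then apply the map $p\mapsto a_{i,j}+\tau_jp$, where $a_{i,j}=(10i\tau_j,0,\dots,0)$.

Let $P$ be the union of these arrays. Then $|P|\le hL|A|\Delta\sqrt n\le n$. Level $j$ is tested with $f_j(x)=\psi(x/\tau_j)$, where $\psi(x)=\min(x^2,1)$ for $x\le2$ and $\psi(x)=2$ for $x>2$. This is a loss, by the same check as in Claim 3.3.

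### 4.2. Proof of correctness.

**Lemma 4.2.** *A $(k,\varepsilon)$-coreset of $P$ for $\{f_j\}$ meets more than half of the cells of $B_{i,j}$, for every $i\in[h]$.*

*Proof.* Let $B=B_{i,j}$. Given $A'$ and $Y'$, let
$$C=\{0\}\cup\{a_{i',j}:i'\in[h]\setminus\{i\}\}\cup\{a_{i,j}+\tau_jc_H:H\in\mathcal H(A',Y')\}.$$
Define $C'$ likewise, with $\emptyset$ in place of $Y'$. Both sets have at most $3h\le k$ points. All their nonzero points have norm between $7\tau_j$ and $4k\tau_j$.

By (3), every point of $B$ is at distance between $\tau_j$ and $2\tau_j$ from $C'$, and so has loss 1. With respect to $C$, the points of $B[A',Y']$ have loss 2 and the other points of $B$ have loss 1. The remaining points of $P$ are of three kinds.

- A point of $B_{i',j}$ with $i'\ne i$ has nearest center $a_{i',j}$ in both sets, at distance less than $\tau_j/k$. These points cost at most $h|B|/k^2\le|B|$.
- A point of level $j-u$, where $u\geq 1$, has norm at most $4k^{1-4u}\tau_j$. Its nearest center in both sets is 0. These points cost at most $h|B|\sum_{u\ge1}k^u\cdot16k^{2-8u}\le|B|$.
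- A point of level $j+u$, where $u\geq 1$, has norm at least $9k^4\tau_j$. Its loss is 2 for both sets. These points cost at most $2h|B|/(k-1)\le|B|$.

Thus Lemma 3.2 applies with $\theta=1$. □

There are $hL=\Omega(k\log n/\log k)$ arrays, each with $\Theta(dk\varepsilon^{-2}\log k)$ cells. Multiplying gives the Euclidean bound.

**Theorem 4.3.** *Assume* (1), *$8\le d\le n^{1/100}$, and $\varepsilon^{-2}\le dk$. There is a set $P$ of at most $n$ points in $\mathbb R^d$ such that every universal $(k,\varepsilon)$-coreset of $P$ has size $\Omega(dk^2\varepsilon^{-2}\log n)$.*

## 5. Matching coresets.

In this section $P$ is any set of $n$ points, $2\le k\le n$, and $0<\varepsilon<1$. The letter $\mathbf c$ denotes a sufficiently large absolute constant. Let
$$N_C(t)=|\{p\in P:\operatorname{dist}(C,p)\ge t\}|.$$

### 5.1. Partitioning $P$.

**Lemma 5.1.** *For any integer $\rho\ge2$, one can compute in polynomial time a partition of $P$ into nonempty* layers *$P_1,\dots,P_L$, together with radii $r_i\ge0$, such that the following hold, where $n_i=|P_i\cup\dots\cup P_L|$.*

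(i) *$n_{i+1}\le n_i/\rho$ for $i<L$. In particular, $L\le1+\log n/\log\rho$.*

(ii) *$P_i$ is divided into at most $2k$ nonempty* groups*, each of size at most $\lceil n_i/k\rceil$ and diameter at most $12r_i$.*

(iii) *$N_C(r_i)\ge n_i/\rho$ for every center set $C$.*

*Proof.* Let $U$ be the set of $n_i$ points not yet assigned. Consider the least radius for which $k$ balls centered in $U$ cover all but at most $n_i/\rho$ points of $U$. The algorithm of Charikar et al. [5] finds such a cover whose radius is at most three times the least one. Denote its radius by $6r_i$, and let $P_i$ be the set of covered points. Assign each of them to one ball, and cut the resulting clusters into pieces of size $\lceil n_i/k\rceil$, with at most one smaller piece per cluster. This gives (i) and (ii).

Suppose that (iii) fails for $C$. Then all but fewer than $n_i/\rho$ points of $U$ are at distance less than $r_i$ from $C$. Moving each center to its nearest point of $U$ gives a cover of radius less than $2r_i$. This contradicts the approximation guarantee. □

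### 5.2. Coreset for all losses.

Apply Lemma 5.1 with $\rho=k$. From each layer we draw $m$ independent samples, where

$$m=\lceil\mathbf c\,k^2\varepsilon^{-2}\log n\rceil\ \text{ in the metric case},\qquad m=\lceil\mathbf c\,dk^2\varepsilon^{-2}\log k\rceil\ \text{ in }\mathbb R^d.$$

If the layer has $g$ groups, a sample is a uniform point of a uniformly chosen group $G$, and it receives weight $g|G|/m$. The weights of repeated samples are added. Let $S$ be the union of the samples.

A *range* of $P_i$ is a set $R=\{p\in P_i:\operatorname{dist}(C,p)\ge t\}$. Let $\gamma(R)$ be the size of the largest group that meets $R$, with $\gamma(\emptyset)=0$. In $\mathbb R^d$ we need a standard maximal inequality.

**Theorem 5.2** (see [7, Corollary 5.1]). *Let $\mathcal G$ be a finite class of $[0,1]$-valued functions on a finite set. Let $\Lambda\ge e$ and $v\ge1$. Suppose that for every probability measure $Q$ and every $0<\delta\le1$, the class can be covered by $(\Lambda/\delta)^v$ balls of radius $\delta$ in $L_2(Q)$. Let $X_1,\dots,X_m$ be independent copies of a random point $X$, and suppose that $\mathbf E\,\phi(X)^2\le\beta^2$ for all $\phi\in\mathcal G$, where $0<\beta\le1$. Then*
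$$\mathbf E\max_{\phi\in\mathcal G}\Big|\frac1m\sum_{s=1}^m\phi(X_s)-\mathbf E\,\phi(X)\Big|=O\Big(\sqrt{\frac{v\beta^2\ln(\Lambda/\beta)}m}+\frac{v\ln(\Lambda/\beta)}m\Big).$$

**Lemma 5.3.** *Fix a layer. With probability at least $1-n^{-2}$ in the metric case, and at least $1/2$ in $\mathbb R^d$, all its ranges satisfy*
$$\big|\mathbf w(R)-|R|\big|\le\varepsilon\big(|R|+\gamma(R)\big).\tag{4}$$

*Proof.* Let $R\ne\emptyset$ and $M=|R|+\gamma(R)$, and let $G(p)$ be the group of $p$. Define
$$\phi_R(p)=\mathbf 1_R(p)\,|G(p)|/M=\mathbf 1_R(p)\min\big(1,|G(p)|/M\big).$$
For a single sample $X$ we have $\mathbf E\,\phi_R(X)^2\le\mathbf E\,\phi_R(X)=|R|/(gM)\le1/g$. The average of $\phi_R$ over the $m$ samples is $\mathbf w(R)/(gM)$. So (4) says that this average is within $\varepsilon/g$ of its expectation.

In the metric case there are at most $n^{k+1}$ nonempty ranges. By Bernstein's inequality, each violates (4) with probability at most $2\exp(-m\varepsilon^2/(3g))$. Since $g\le2k$, a union bound suffices.

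In $\mathbb R^d$, the complement of a range is cut out by a union of $k$ open balls. Balls have VC-dimension $d+1$. By Haussler's packing bound [14], for every $Q$ there is a family of $(2k/\delta)^{O(d)}$ sets such that every ball differs from one of them on measure at most $\delta^2/(4k)$. Taking unions gives $(2k/\delta)^{O(dk)}$ functions that approximate every $\mathbf 1_R$ within $\delta/2$ in $L_2(Q)$.

The functions $\min(1,|G(\cdot)|/M)$ are pointwise ordered as $M$ varies. Two of them whose $Q$-means differ by at most $\delta^2/4$ are therefore within $\delta/2$ in $L_2(Q)$, and $O(\delta^{-2})$ of them approximate all the others. Taking products, the class of all $\phi_R$ satisfies the hypothesis of Theorem 5.2 with $\Lambda=O(k)$, $v=O(dk)$, and $\beta^2=1/g$. The expected maximum deviation is at most
$$\frac1g\cdot O\Big(\sqrt{\frac{dk^2\log k}m}+\frac{dk^2\log k}m\Big)\le\frac\varepsilon{2g}.$$
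Markov's inequality completes the proof. □

**Lemma 5.4.** *If* (4) *holds for all ranges of all layers, then $S$ is a universal $(k,O(\varepsilon))$-coreset of $P$.*

*Proof.* Fix $C$ and $t>0$, and let $R_i$ be the corresponding range of $P_i$. Then $\sum_i|R_i|=N_C(t)$. We bound $\sum_i\gamma(R_i)$ in two parts.

If $r_i\le t/32$, then a group that meets $R_i$ has diameter at most $t/2$, so all its points are at distance at least $t/2$ from $C$. These layers contribute at most $N_C(t/2)$ in total.

For the other layers we use $\gamma(R_i)\le|R_i|+n_i/k$. If $i_0$ is the first of them, Lemma 5.1 bounds the sum of their values $n_i/k$ by
$$2n_{i_0}/k\le2N_C(r_{i_0})\le2N_C(t/32).$$
Summing (4) over all layers now gives

$$\big|\mathbf w(\{p:\operatorname{dist}(C,p)\ge t\})-N_C(t)\big|\le5\varepsilon N_C(t/32).\tag{5}$$

Let $f$ be a loss. For $y\ge0$, let $E_y=\{p\in P:f(\operatorname{dist}(C,p))>y\}$. If $E_y$ is nonempty, let $t>0$ be the least distance from $C$ to a point of $E_y$. Then $E_y=\{p:\operatorname{dist}(C,p)\ge t\}$, and every point counted by $N_C(t/32)$ satisfies $f(32\operatorname{dist}(C,p))>y$. Integrating (5) over $y$, we obtain
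$$|\operatorname{cost}_f(C,S)-\operatorname{cost}_f(C,P)|\le\int_0^\infty\big|\mathbf w(E_y)-|E_y|\big|\,dy\le5\varepsilon\sum_{p\in P}f(32\operatorname{dist}(C,p)).$$
The right side is at most $5\cdot4^5\varepsilon\operatorname{cost}_f(C,P)$. □

The size of $S$ is at most $Lm=O(m\log n/\log k)$. The layers are sampled independently, so in $\mathbb R^d$ they all succeed with positive probability. Rescaling $\varepsilon$ gives the following.

**Theorem 5.5.** *Let $2\le k\le n$ and $0<\varepsilon<1$. Every metric space with $n$ points has a universal $(k,\varepsilon)$-coreset of size $O(k^2\varepsilon^{-2}\log^2n/\log k)$. It can be computed in time polynomial in $n$ and $1/\varepsilon$, with probability at least $1-1/n$.*

*Every set of $n$ points in $\mathbb R^d$ has a universal $(k,\varepsilon)$-coreset of size $O(dk^2\varepsilon^{-2}\log n)$. In both cases the weights are positive.*

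*Remark* 2. Theorem 4.3 needs some condition relating $\varepsilon$ to $d$ and $k$. For fixed $d$ and $k$, the ranges have bounded VC-dimension, so each group has an $\varepsilon/(2k)$-approximation of size $o(\varepsilon^{-2})$ as $\varepsilon\to0$ [18]. Using these in place of the samples gives (4), and hence universal coresets of size $o(\varepsilon^{-2})\log n$.

### 5.3. Coreset for losses of bounded steepness.

We return to the metric case, and let $2\le z\le\sqrt k$. Apply Lemma 5.1 with $\rho=2$. Let $\sigma_i=0$ if $r_i=0$, and otherwise let

$$\sigma_i=\frac{n_i}{\sum_{j=1}^L n_j\min\big(1,\;r_j^2/(zr_i)^2\big)}.$$

Let $m=\mathbf c\,k\varepsilon^{-2}\log n$. From each group $G$ of layer $i$, draw $s_G=1+\lfloor m\sigma_i|G|/n_i\rfloor$ independent uniform samples, each of weight $|G|/s_G$. Let $S$ be the union of the samples. Then $|S|\le2kL+m\sum_i\sigma_i$.

**Claim 5.6.** *We have $\sum_i\sigma_i=O(z^2\log n/\log z)$.*

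*Proof.* Classify the layers by $\lfloor\log n_i/\log z\rfloor$. There are $O(\log n/\log z)$ classes. A class $W$ has at most $1+\log z$ layers, and their values $n_i$ differ by a factor of at most $z$.

Let $i\in W$ with $r_i>0$. If $r_j\ge zr_i$ for some $j\in W$, then $\sigma_i\le n_i/n_j\le z$. Otherwise,
$$\sigma_i\le\frac{z^2n_ir_i^2}{\sum_{j\in W}n_jr_j^2}.$$
Hence $\sum_{i\in W}\sigma_i\le z(1+\log z)+z^2\le2z^2$. □

**Claim 5.7.** *For every loss $f$, center set $C$, and layer $i$,*
$$\sum_jn_jf(r_j)\le4\operatorname{cost}_f(C,P)\qquad\text{and}\qquad n_if(zr_i)\le16\sigma_i\operatorname{cost}_f(C,P).$$

*Proof.* Let $y\ge0$, and let $j_0$ be the first layer with $f(r_{j_0})>y$, if there is one. Then
$$\sum_{j:f(r_j)>y}n_j\le2n_{j_0}\le4N_C(r_{j_0})\le4\,|\{p:f(\operatorname{dist}(C,p))>y\}|.$$
Integrating over $y$ gives the first inequality. The second is trivial if $r_i=0$. Otherwise, (2) gives $4f(r_j)\ge f(zr_i)\min(1,r_j^2/(zr_i)^2)$ for all $j$. Multiply by $n_j$, sum over $j$, and apply the first inequality. □

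**Claim 5.8.** *Let $f\in\mathcal F_z$, let $C$ be a center set, and let $G$ be a group of layer $i$. Let $\ell_G$ and $u_G$ be the least and greatest distances from $C$ to a point of $G$, and let $\operatorname{osc}_G=f(u_G)-f(\ell_G)$. Then*
$$\operatorname{osc}_G^2=O\big(f(zr_i)\,(f(\ell_G)+f(r_i))\big).$$

*Proof.* We have $u_G\le\ell_G+12r_i$. If $\ell_G\le12zr_i$, then (2) gives both $f(u_G)=O(f(zr_i))$ and $f(u_G)=O(f(\ell_G)+f(r_i))$, and we multiply these bounds.

Otherwise, the bound on steepness gives
$$f(u_G)\le(1+12r_i/\ell_G)^zf(\ell_G)\le(1+24zr_i/\ell_G)f(\ell_G).$$
Thus $\operatorname{osc}_G^2\le576(zr_i/\ell_G)^2f(\ell_G)^2$. By (2), $(zr_i/\ell_G)^2f(\ell_G)\le4f(zr_i)$. □

**Lemma 5.9.** *With probability at least $1-1/n$, the set $S$ is a $(k,\varepsilon)$-coreset of $P$ for $\mathcal F_z$.*

*Proof.* For a center set $C$ and a group $G$, let $\xi_G(C)$ be the maximum of $\big|\mathbf w(R)-|R|\big|/|G|$ over the sets $R=\{p\in G:\operatorname{dist}(C,p)\ge t\}$. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that $\Pr[\xi_G(C)>x]\le2\exp(-2s_Gx^2)$. Consequently,
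$$\mathbf E\exp\big(s_G\xi_G(C)^2\big)\le1+\int_1^\infty2y^{-2}\,dy=3.$$
The groups are sampled independently, and there are at most $2kL$ of them. By Markov's inequality and a union bound over at most $n^k$ center sets, with probability at least $1-1/n$ every $C$ satisfies

$$\sum_Gs_G\,\xi_G(C)^2\le T,\qquad\text{where }T=2kL\ln3+(k+1)\ln n=O(k\log n).\tag{6}$$

This event does not involve the loss. Assume that it holds, and fix $C$ and $f\in\mathcal F_z$. Since $\mathbf w(G)=|G|$, integrating over the values of $f$ bounds the error on $G$ by $|G|\operatorname{osc}_G\,\xi_G(C)$. This is zero in the layers with $r_i=0$. By the Cauchy–Schwarz inequality, (6), and Claim 5.8, the square of the total error is at most

$$T\sum_G\frac{|G|^2\operatorname{osc}_G^2}{s_G}=O\Big(\frac Tm\Big)\sum_{i:r_i>0}\frac{n_if(zr_i)}{\sigma_i}\sum_{G\subseteq P_i}|G|\big(f(\ell_G)+f(r_i)\big).$$

We have $\sum_G|G|f(\ell_G)\le\operatorname{cost}_f(C,P)$. Together with Claim 5.7, this bounds the right side by $O(T/m)\operatorname{cost}_f(C,P)^2$. For large $\mathbf c$, that is at most $\varepsilon^2\operatorname{cost}_f(C,P)^2$. □

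We use Claim 5.6 and Lemma 5.9 when $z\le\sqrt k$, and Theorem 5.5 otherwise. This gives the upper bound that matches Theorem 3.5.

**Theorem 5.10.** *Let $2\le k\le n$, $0<\varepsilon<1$, $2\le z\le\infty$, and $K=\min(k,z^2)$. Every metric space with $n$ points has a $(k,\varepsilon)$-coreset for $\mathcal F_z$, with positive weights, of size*
$$O\Big(\frac{kK\log^2n}{\varepsilon^2\log K}\Big).$$

## 6. Conclusions.

In the parameter ranges of Theorems 3.5 and 4.3, a subset that preserves every doubling loss must be nearly as large as the coresets of [6]. Compared with the optimal metric coreset for $k$-median, it pays two separate prices. Steep losses let a query isolate one part of the input, which costs a factor of $\min(k,z^2)$. Losses at different scales isolate different parts, which costs a further factor of $\log n/\log\min(k,z^2)$.

Three questions remain. Our lower bounds concern subsets of the input, and we do not know whether arbitrary points of $\mathbb R^d$ allow smaller universal coresets. The Euclidean size is not determined when $\varepsilon^{-2}$ is much larger than $dk$, or when $d<8$. Finally, it would be interesting to have a Euclidean counterpart of Theorem 5.10, showing at what steepness the dependence on the dimension becomes unavoidable.
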